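# Efficient Sample Complexity of Single-Aggregation Graph Neural Networks: Label Selection and Overlap Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels at nodes with overlapping neighborhoods are often regarded as redundant. This paper shows that a polynomial-time learner can depend on exactly those labels. We study Graph Neural Networks (GNNs) that apply one known, normalized graph filter to i.i.d. Gaussian features in $\mathbb R^d$, followed by an $\ell_1$-bounded ReLU network of fixed depth and any width. The target error $\epsilon$ is small and fixed, $d$ is large, and the number $N$ of nodes lies between $d$ and $\mathrm{poly}(d)$. Our lower bounds for polynomial time assume that sparse parity with noise is hard.

With neighborhood averaging on any connected bounded-degree graph, polynomial-time learning takes $\Theta(\log d)$ labels if the learner chooses them, and $\Theta(\sqrt{N\log d})$ if they are random. For chosen labels, the pattern of overlaps determines the dependence on $\epsilon$. It is exponential in a power of $1/\epsilon$ for well-conditioned filters with bounded overlap degree. Given enough overlapping pairs at every scale, $\tilde O(\epsilon^{-4}\log d)$ labels suffice, and the exponent 4 is optimal at bounded overlap degree. Given enough large sunflowers of neighborhoods at every scale, the statistically optimal $\tilde O(\epsilon^{-2}\log d)$ labels suffice.

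## 1 Introduction

Node labels are expensive, and a practitioner can often decide which ones to obtain. Ghasemi & Pishro-Nik ask how the structure of a graph determines the number of labels that a GNN needs. They give a minimax lower bound of order $\sqrt{\log d/n}$ for $\ell_1$-bounded ReLU GNNs, and argue that overlapping neighborhoods slow the rate to order $1/\log n$. They advise spreading labels apart, expect this to improve only constants, and call for better sampling schemes. This leaves a basic question: *How much can be gained by choosing the labeled nodes, and which property of the graph determines the gain?*

We answer it for networks with one linear aggregation step and a deep readout, on i.i.d. Gaussian features. With unlimited computation, binary labels, and each node overlapping at most $\sqrt N$ nodes, the gain is a constant. The label complexity is then $\Theta(\epsilon^{-2}\log d)$ whether the labels are random or chosen.

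The estimator behind that bound searches over sets of $\mathrm{poly}(1/\epsilon)$ features, so the exponent of $d$ in its running time grows as $\epsilon$ decreases. We therefore ask: *How many labels are needed in time polynomial in $d$, with an exponent independent of $\epsilon$?*

Here both selection and structure matter. A feature may affect the label only through a high-order interaction, and then it is statistically independent of the label at any single node. Two nodes with overlapping neighborhoods have correlated aggregated features. Comparing their labels exposes the relevant features one at a time.

The contributions are as follows. The lower bounds take $\epsilon$ small and fixed, $d$ large, and graph size between $d$ and $\mathrm{poly}(d)$. Those for polynomial time assume the hardness of sparse parity with noise.

1. We give learners that use $O_\epsilon(\log d)$ chosen labels, at any fixed depth and any width, when the graph contains enough overlapping neighborhoods. With enough pairs at every scale they use $\tilde O(\epsilon^{-4}\log d)$ labels. With enough large sunflowers at every scale they use $\tilde O(\epsilon^{-2}\log d)$ (Theorem 1).
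2. For every filter with bounded overlap degree, a polynomial-time learner needs $\Omega(\sqrt{N\log d})$ random labels, or $\Omega(\epsilon^{-4}\log d)$ adaptively chosen ones. If the filter is also well conditioned, it needs $e^{\Omega(1/\sqrt\epsilon)}\log d$ chosen labels (Theorem 2).
3. For neighborhood averaging on every connected bounded-degree graph, we determine both label complexities up to factors independent of $N$ and $d$ (Corollary 1).

## 2 Related Work

Ghasemi & Pishro-Nik study minimax lower bounds for $\ell_1$-bounded GNNs. Chen et al. (2026) analyze least squares for linear graph propagation followed by a deep ReLU readout, the type of architecture studied here. Both works concern statistical risk, and both treat overlap as a cost.

**Active learning on graphs.** Guillory & Bilmes (2009), Dasarathy et al. (2015) and John et al. (2026) select labels using the cut structure of the graph. Their problem has no high-dimensional features. For a single ReLU, Diakonikolas et al. (2026) show that selection from a pool can be much weaker than arbitrary queries. In our setting the graph supplies correlations that an i.i.d. pool lacks.

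**Learning from correlated examples.** The closest idea is due to Bshouty et al. (2005), who learn DNF formulas from random walks by comparing the labels of correlated Boolean inputs. Our pair statistic is a Gaussian form of that idea. Our sunflower statistic is related to learning under randomly shifted distributions (Kalai et al., 2009; Cornacchia et al., 2025), and to estimating Gaussian influences with arbitrary queries (Diakonikolas et al., 2024). We use only the nodes of a given graph, and add an adaptive degree-halving argument that gives sharp exponents in $\epsilon$.

**Hardness of learning networks.** Chen et al. (2021) learn deep ReLU networks on Gaussian inputs in fixed-parameter time, for bounded size and without biases or noise. Boolean problems were embedded in Gaussian space by Klivans & Kothari (2014) and Daniely & Vardi (2021), and hardness through high frequencies appears in Song et al. (2021). These reductions produce independent examples. Ours must answer adaptive queries at correlated nodes.

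## 3 Problem Formulation and Main Results

**Graphs and features.** The graph has $N'$ nodes. A pool $V$ of $N$ nodes, usually all of them, can be labeled and must be predicted. The feature matrix $X\in\mathbb R^{N'\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. A known filter $S\in\mathbb R^{N\times N'}$, possibly multi-hop, has rows $S_v$ of unit Euclidean norm. The aggregated features and the *overlaps* are
$$z_v=X^\top S_v\sim\mathcal N(0,I_d),\qquad \rho_{uv}=\langle S_u,S_v\rangle .$$
For normalized averaging over closed neighborhoods,
$$\rho_{uv}=\frac{|\mathcal N[u]\cap\mathcal N[v]|}{\sqrt{|\mathcal N[u]|\,|\mathcal N[v]|}} .$$
Two nodes *overlap* if $\rho_{uv}\ne0$, and are *orthogonal* otherwise. The *overlap degree* $\chi$ is the largest number of nodes that overlap one node, itself included.

**ReLU readout.** Fix $L\ge3$. The class $\mathcal G$ consists of $L$-layer ReLU networks of any width, with a linear last layer and output clipped to $[-1,1]$. Every unit satisfies $\|w\|_1+|b|\le1$. The GNN outputs $g(z_v)$ at node $v$, for an unknown $g\in\mathcal G$.

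**Labels and risk.** Each node has one label $Y_v$. Given $X$, the labels are independent. The law of $Y_v$ depends only on $z_v$, and has mean $g(z_v)$ and variance at most 1. This includes Gaussian noise and binary ($\pm1$) labels.

The learner sees $S$, $X$ and $n$ labels. These are either *random* (a uniform subset of $V$) or *chosen* adaptively. It outputs $\hat f\in[-1,1]^V$. It *reaches error* $\epsilon$ if, for every $g$ and every label law, with probability at least $2/3$,
$$\|\hat f-g\|_V^2:=\frac1N\sum_{v\in V}\big(\hat f(v)-g(z_v)\big)^2\le\epsilon .$$

Constants may depend on $L$, and $\tilde O$ hides only powers of $\log(1/\epsilon)$. As is customary, arithmetic and sampling are treated as exact.

We begin with the statistical benchmark.

**Proposition 1** (Unlimited Time)**.** *Fix a sufficiently small $\epsilon$. Let $d$ be large, $N\ge d$ and $\chi\le\sqrt N$, and let the labels be binary. Then $O(\epsilon^{-2}\log d)$ random labels suffice to reach error $\epsilon$, and $\Omega(\epsilon^{-2}\log d)$ chosen labels are necessary.*

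**Pairs and sunflowers.** A *scale* is a number $\delta=2^{-i}\in[c\epsilon,1/4]$, where $c$ is a small constant. A *pair of scale* $\delta$ has $1-\rho_{uv}\in(\delta/2,\delta]$. A *sunflower of scale* $\delta$ is a set of nodes with
$$S_v=\sqrt{1-\delta}\,e_0+\sqrt\delta\,e_v ,$$
where $e_0$ and the $e_v$ are orthonormal. Equal-sized neighborhoods form a sunflower if they share a core of relative size $1-\delta$ and are otherwise disjoint. Pairs or sunflowers are *mutually orthogonal* if their defining vectors span mutually orthogonal subspaces.

**Theorem 1** (Efficient Learning from Overlap)**.** *Let $\epsilon\in(0,1/2)$ and $d\ge2$. In each case below, suppose that the stated nodes are given and that $N/\chi\ge n$. Then a learner reaches error $\epsilon$ with $n$ chosen labels, and does so with probability at least $0.8$.*

*(a) $n=\rho_0^{-O(1/\epsilon)}\log d$, given $n/2$ mutually orthogonal pairs with overlaps in $[\rho_0,1-\rho_0]$. The learner labels just these pairs.*

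*(b) $n=\tilde O(\epsilon^{-4}\log d)$, given a mutually orthogonal family with $e^{\tilde O(1/\epsilon)}\log d$ pairs of every scale.*

*(c) $n=\tilde O(\epsilon^{-2}\log d)$, given a mutually orthogonal family with $\tilde O(\epsilon^{-2})$ sunflowers of every scale, each with $e^{\tilde O(1/\epsilon)}\log d$ nodes.*

*The running time is a fixed polynomial in $N'$ and $d$, times a factor that depends only on $\epsilon$, $L$ and $\rho_0$.*

**Proof Sketch.** Only the features with large path weight matter, and once they are known, least squares is a search whose size does not depend on $d$. For a pair $(u,v)$, we multiply $Y_uY_v$ by a quadratic function of feature $j$. The mean of this product is a smoothed influence of $j$.

Interactions of high degree weaken this signal. The learner therefore selects nodes that nearly agree on the features already found, which removes those features from the degree. Each round halves the remaining degree of almost every interaction, so $O(\log(1/\epsilon))$ rounds suffice. Sunflowers allow a statistic that is linear in the labels, which halves the exponent. The complete proof is in Appendix B.

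**Hardness assumption.** A *$k$-sparse parity oracle* returns pairs $(b,\ell)$. Here $b$ is uniform on $\{\pm1\}^d$, and $\ell$ is a sign with $\mathbb E[\ell\mid b]=\frac12\prod_{j\in A}b_j$ for a secret $k$-set $A$. The *null oracle* returns an independent fair sign $\ell$.

> **(SPN)** For every $C$ there is a $k$ such that, for all large $d$, no algorithm with description length and running time at most $d^C$ distinguishes the two oracles with probability $2/3$.

The known algorithms take time $d^{\Omega(k)}$ (Feldman et al., 2009; Valiant, 2015).

**Theorem 2** (Lower Bounds in Polynomial Time)**.** *Assume (SPN). For every $C$ there is a $c>0$ with the following property. Fix $\epsilon$ and $\chi$, and let $d$ be large. Take any filter with overlap degree at most $\chi$ and $d\le N\le N'\le d^C$. Suppose that a learner runs in time $d^C$ and reaches error $\epsilon$ from $n$ binary labels.*

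*(a) If $\epsilon\le c$ and the labels are random, then $n\ge\sqrt{N\log d/\chi}$. If $\epsilon\le c$ and the labels are placed on a fixed set of mutually orthogonal nodes, then $n\ge N^{0.9}$.*

*(b) If $\epsilon\le c/\chi^3$, then $n\ge c\,\chi^{-6}\epsilon^{-4}\log d$, however the labels are chosen.*

*(c) If $SS^\top\succeq\lambda I$ for a fixed $\lambda>0$, and $\epsilon\le\epsilon_0(C,\lambda)$, then $n\ge e^{c\lambda/\sqrt\epsilon}\log d$, however the labels are chosen.*

**Interpretation of Theorem 2.** By (a), fewer than $N^{0.9}$ fully spread-out labels leave an efficient learner at constant error. Random labels become useful only when they contain about $\log d$ overlapping pairs, and the expected number of such pairs is at most $n^2\chi/N$. For an efficient learner, this number plays the role of the effective sample size.

**Proof Sketch.** We hide the secret parity in one term of the target and plant oracle samples at mutually orthogonal nodes. The simulated labels are imperfect, but if $n$ is below the stated bound they are within Kullback–Leibler divergence $\log d$ of the true ones. The learner then succeeds on the simulation with probability at least $d^{-2}/4$. Success can be checked on held-out samples, so $d^3$ repetitions contradict (SPN). The complete proof is in Appendix C.

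**Remark 1** (Scope)**.** Theorem 1 does not cover several nonlinear rounds of message passing, or a separate weight matrix for a node's own features. The second exclusion is necessary: it admits the filter $S=I$, to which Theorem 2(c) applies on every graph. The upper bounds also hold under the stricter entrywise $\ell_1$ budget of Ghasemi & Pishro-Nik, with total budget at most 1. The lower bounds use the per-unit constraint.

## 4 Graph Families

**Corollary 1** (Bounded-Degree Graphs)**.** *Fix $\Delta$, a polynomial bound on $N\ge d$, and a sufficiently large polynomial time bound. Then fix a sufficiently small $\epsilon$, and assume (SPN) for the lower bounds. For large $d$, on every connected $N$-node graph of maximum degree at most $\Delta$:*

*(i) With normalized neighborhood averaging, the label complexity is $\Theta(\log d)$ for chosen labels and $\Theta(\sqrt{N\log d})$ for random labels.*

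*(ii) If each self-loop instead has weight $\Delta+1$, the complexity for chosen labels lies between $e^{\Omega(1/\sqrt\epsilon)}\log d$ and $e^{O(1/\epsilon)}\log d$.*

The corollary holds for paths and expanders alike, so the spectral gap plays no role in it. In (ii), the best error in polynomial time decays only logarithmically in $n/\log d$.

**Geometric graphs.** Join each node of a long cycle to all nodes within distance $r$. Nodes at distance $t\le2r$ have overlap $1-t/(2r+1)$. Once $r$ exceeds a constant times $1/\epsilon$, there are pairs of every scale, and Theorem 1(b) applies. On these slowly mixing graphs, heavy overlap gives a polynomial dependence on $1/\epsilon$.

**Two-mode graphs.** Link each pool node to $2^R$ context nodes outside the pool, with $R$ large enough for all scales, and average over those neighbors. If neighborhoods intersect only within pairs, and there are enough pairs of every scale, then $\chi=2$ and Theorems 1(b) and 2(b) match. If they instead form enough large sunflowers, then Theorem 1(c) matches Proposition 1.

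| Overlap structure | Chosen labels that suffice | Chosen labels needed |
|---|---|---|
| Bounded degree, heavy self-loops | $e^{O(1/\epsilon)}\log d$ | $e^{\Omega(1/\sqrt\epsilon)}\log d$, under (SPN) |
| Enough pairs of every scale, $\chi=2$ | $\tilde O(\epsilon^{-4}\log d)$ | $\Omega(\epsilon^{-4}\log d)$, under (SPN) |
| Enough large sunflowers of every scale, $\chi\le\sqrt N$ | $\tilde O(\epsilon^{-2}\log d)$ | $\Omega(\epsilon^{-2}\log d)$ |

Table 1: Label complexity in polynomial time. With unlimited time and binary labels, all three rows equal $\Theta(\epsilon^{-2}\log d)$.

## 5 Conclusion

For single-aggregation GNNs on Gaussian features, label selection and graph structure matter for computational reasons. Under (SPN), selection reduces the label complexity on connected bounded-degree graphs from $\sqrt{N\log d}$ to $\log d$. The useful selection places labels on overlapping neighborhoods.

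Several questions remain open. The two exponents in the first row of Table 1 differ. Theorem 1(b,c) needs a pool exponential in $1/\epsilon$, and our running time is not polynomial in $1/\epsilon$. We also have no upper bound for nonlinear multi-round aggregation.

## A Analytic and Statistical Tools

Write $\|\cdot\|$ for the norm in $L_2(\mathcal N(0,I_d))$, and $\hat g(\alpha)$ for the orthonormal Hermite coefficients of $g$. For $J\subseteq[d]$, put
$$\deg_J\alpha=\sum_{j\notin J}\alpha_j,\qquad g_J=\mathbb E[g\mid z^J],\qquad D(J)=\|g-g_J\|^2=\sum_{\deg_J\alpha>0}\hat g(\alpha)^2 .$$

**Path weights.** Multiply the entrywise absolute values of the weight matrices of $g$. The result is a vector $(c_j)$ with $\sum_jc_j\le1$ and $|\partial_jg|\le c_j$. Hence
$$\sum_\alpha\alpha_j\hat g(\alpha)^2=\|\partial_jg\|^2\le c_j^2,\qquad\sum_{|\alpha|>k}\hat g(\alpha)^2\le\frac1k,\qquad\sum_j\min(c_j^2,\theta)\le\sqrt\theta .\tag{1}$$

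**Median of means.** Take $Q\ge C\log(1/p)$ independent variables, with second moments at most $\sigma^2$ and all means in an interval $I$. Split them into $\lceil8\log(1/p)\rceil$ groups. By Chebyshev's and Hoeffding's inequalities, the median of the group means lies within $C\sigma\sqrt{\log(1/p)/Q}$ of $I$ with probability at least $1-p$. All estimates in Appendix B are of this form.

**Change of measure.** Data processing gives
$$P(E)\ge\tfrac12\quad\Longrightarrow\quad P'(E)\ge\tfrac14e^{-2\,\mathrm{KL}(P\|P')}.\tag{2}$$
Two signs with means $m,m'\in[-\frac12,\frac12]$ have divergence at most $2(m-m')^2$.

**Lemma 1** (Pair identity)**.** *Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho\in(0,1)$, and let $s_\rho=\partial_\rho\log\varphi_\rho$. Then $\mathbb Es_\rho^2\le(1-\rho)^{-2}$. Suppose that $(z^j,z'^j)\sim\varphi_\rho$ is independent of the other coordinates of $(z,z')$, whose law is arbitrary. Then*
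$$\mathbb E\big[g(z)g(z')s_\rho(z^j,z'^j)\big]=\mathbb E\big[\partial_jg(z)\,\partial_jg(z')\big].\tag{3}$$
*If all coordinate pairs are independent, with densities $\varphi_{\rho_i}$, then*
$$\mathbb E\big[\partial_jg(z)\,\partial_jg(z')\big]\ge\sum_\alpha\alpha_j\hat g(\alpha)^2\prod_i\rho_i^{\alpha_i}.\tag{4}$$

*Proof.* Let $U_+$ and $U_-$ be the standardized sum and difference of the pair. They are independent standard normals, and
$$s_\rho=\frac{U_+^2-1}{2(1+\rho)}-\frac{U_-^2-1}{2(1-\rho)} .$$
This gives the moment bound. For (3), use Plackett's identity $\partial_\rho\varphi_\rho(t,t')=\partial_t\partial_{t'}\varphi_\rho(t,t')$ and integrate by parts. By Mehler's formula, the left side of (4) equals the right side divided by $\rho_j$. ∎

**Lemma 2** (Fitting after screening)**.** *Fix a set $J^*$ of at most $H$ coordinates, and a set $T$ of $m$ mutually orthogonal nodes, with $C\epsilon^{-2}\log^2(H/\epsilon)\le m\le N/\chi$. There is a procedure that takes $J\subseteq J^*$ and the labels on $T$, and searches a family whose size depends only on $\epsilon$, $L$ and $H$. Outside an event of probability $0.1$, its error is at most $10\epsilon$ for every $J\subseteq J^*$ with $D(J)\le\epsilon$.*

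*Proof.* **Step 1: A finite family.** Let $r=\lceil L^2/\epsilon\rceil$. Call a network a *tree* if each pre-activation is an average of $r$ terms, each equal to $0$, $\pm1$, or $\pm$ a unit of the previous layer. Clipped trees belong to $\mathcal G$ and use at most $r^L$ coordinates.

Every unit of $g$ has $L_2$ norm at most 1, and every pre-activation is a convex combination of such terms. Sampling $r$ of them (Maurey's argument) adds error at most $r^{-1/2}$ per layer. So some clipped tree $g'$ has $\|g'-g\|\le\sqrt\epsilon$.

Let $F$ consist of $J$ and the first $r^L$ other coordinates, or all of them if there are fewer. Permute the coordinates outside $J$ so that $g'$ uses only $F$. This preserves $\|g'-g_J\|\le2\sqrt\epsilon$. Hence some clipped tree on $F$ is within $3\sqrt\epsilon$ of $g$. The procedure minimizes $\sum_{v\in T}(h(z_v)-Y_v)^2$ over these trees $h$, and predicts $h(z_v)$ at every node.

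**Step 2: Uniform convergence.** Every such $F$ lies in one fixed set $F^*$ of at most $2H+r^L$ coordinates. We use Theorem 2 of Golowich et al. (2018). For depth-$L$ ReLU networks on $p$ inputs whose rows have $\ell_1$ norm at most 1, it bounds the Rademacher average at $x_1,\dots,x_m$ by
$$\tfrac2m\sqrt{L+1+\log p}\;\max_j\Big(\sum_ix_{ij}^2\Big)^{1/2}.$$

Treat biases as weights on a constant input $z^0=1$. The loss $h^2-2hY_v$ is $K_v$-Lipschitz in the unclipped output, where $K_v=2+2|Y_v|$. Symmetrize, apply the contraction principle, and move $K_v$ into the input by homogeneity. The expected uniform deviation of the average loss, over the networks on $F^*$, is then at most
$$\frac Cm\sqrt{\log(2|F^*|)}\;\mathbb E\max_{j\in F^*\cup\{0\}}\Big(\sum_{v\in T}K_v^2(z_v^j)^2\Big)^{1/2}\le\frac{C\log(2|F^*|)}{\sqrt m}.\tag{5}$$
The mean loss is $\|h-g\|^2-\|g\|^2$.

**Step 3: Transfer to the pool.** Greedy coloring splits $V$ into at most $\chi$ sets of mutually orthogonal nodes. Apply (5) to each set with $Y_v=g(z_v)$. This gives
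$$\mathbb E\sup_h\big|\,\|h-g\|_V^2-\|h-g\|^2\big|\le C\log(2|F^*|)\sqrt{\chi/N}.$$
By Markov's inequality, both deviations are at most $\epsilon/3$ with probability at least $0.9$. The error is then at most $9\epsilon+\epsilon$. ∎

## B Efficient Learning (Proof of Theorem 1)

By Lemma 2 and a rescaling of $\epsilon$, it suffices to find, with probability $0.9$, a set $J$ with $D(J)\le C\epsilon$ inside a small fixed set $J^*$. For a pair $(u,v)$ with overlap $\rho$, we use the statistic
$$Z_j=Y_uY_v\,s_\rho(z_u^j,z_v^j).$$
Its mean is given by (3), and so is at most $c_j^2$. Its second moment is at most $4/(1-\rho)^2$.

**Step 1: Part (a).** Put $k=\lceil1/\epsilon\rceil$, $\theta=\rho_0^k\epsilon^2$ and $I_j=\sum_{|\alpha|\le k}\alpha_j\hat g(\alpha)^2$. By (4), $\mathbb EZ_j\in[\rho_0^kI_j,c_j^2]$. With $C(\rho_0\theta)^{-2}\log d$ pairs, all $d$ estimates are within $\theta$ of these intervals with probability $0.9$.

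Let $J$ contain the coordinates whose estimate is at least $2\theta$. Then $J\subseteq J^*=\{j:c_j^2\ge\theta\}$, and $|J^*|\le\theta^{-1/2}$. Every $j\notin J$ has $I_j\le3\epsilon^2$. By (1),
$$D(J)\le\frac1k+\sum_{j\notin J}I_j\le3\epsilon .$$
Apply Lemma 2 with one node from each pair.

**Step 2: Degree halving.** For (b) and (c), put
$$R=\lceil\log_2(4/\epsilon)\rceil,\quad\tau=\frac{\epsilon^2}{R^3},\quad J^*=\{j:c_j^2\ge\tau\},\quad H=\tau^{-1/2},\quad\kappa=2^{-R-1},\quad B=e^{CRH}.$$
Then $|J^*|\le H$. We use the scales $\delta=2^{-2},\dots,2^{-R}$, and define
$$I_j(J,\delta)=\sum_{|\alpha|\le2^R,\ \deg_J\alpha\le1/\delta}\alpha_j\hat g(\alpha)^2 .$$
A *round* takes $J\subseteq J^*$ and returns $J'$ with $J\subseteq J'\subseteq J^*$ and
$$I_j(J,\delta)\le CR\tau/\delta\qquad\text{for all }j\notin J'\text{ and all scales }\delta.\tag{6}$$

We claim that $R+1$ rounds, started from $\emptyset$, give $D(J)\le C\epsilon$. Say that $\alpha$ *stalls* in a round if $|\alpha|\le2^R$ and $\deg_{J'}\alpha>\frac12\deg_J\alpha$. Assign such an $\alpha$ to the largest scale with $\deg_J\alpha\le1/\delta$. Then $\deg_J\alpha\ge1/(4\delta)$, so $\deg_{J'}\alpha>1/(8\delta)$. By (1) and (6),
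$$\sum_{\alpha\text{ stalls}}\hat g(\alpha)^2\le\sum_\delta8\delta\sum_{j\notin J'}I_j(J,\delta)\le\sum_\delta8\delta\sqrt{CR\tau/\delta}\le\frac{C'\epsilon}R .$$
An index with $|\alpha|\le2^R$ that never stalls ends with $\deg_J\alpha=0$. The indices with $|\alpha|>2^R$ carry mass at most $\epsilon$. This proves the claim.

It remains to implement a round. Each round and scale uses fresh pairs or sunflowers, whose data are independent of the current $J$. Each estimate is given failure probability $\epsilon^{10}/(Cd)$, which permits a union bound over all estimates.

**Step 3: A round from pairs.** Fix $J$ and $\delta$. For a pair of scale $\delta$, let
$$\Lambda=\prod_{j\in J}\frac{\varphi_{1-\kappa}}{\varphi_\rho}(z_u^j,z_v^j).$$
Keep the pair with probability $\min(1,\Lambda/B)$. This uses no labels. Since $1-\kappa\ge\rho$, the formula for the normal density gives
$$\log\Lambda\le\sum_{j\in J}\Big(R+\tfrac14(z_u^j+z_v^j)^2\Big).$$

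Let $P^*$ be the law with correlation $1-\kappa$ on $J$ and $\rho$ elsewhere. A chi-square tail bound gives $P^*(\Lambda>B)\le\tau$. Hence a pair is kept with probability between $(1-\tau)/B$ and $1/B$. The law of a kept pair dominates $P^*$ on $\{\Lambda\le B\}$, so it is within total variation $\tau$ of $P^*$. Coordinates outside $J$ are unaffected.

We have $\rho^{1/\delta}\ge\frac14$ and $(1-\kappa)^{2^R}\ge\frac12$. Also $|\partial_jg|\le1$. Lemma 1 therefore gives, for a kept pair and $j\notin J$,
$$\tfrac18I_j(J,\delta)-2\tau\le\mathbb EZ_j\le c_j^2,\qquad\mathbb EZ_j^2\le16/\delta^2 .$$

Label $Q=\tilde O(\tau^{-2}\log d)$ kept pairs, enough for accuracy $\tau/\delta$. Add $j$ to $J'$ if its estimate is at least $2\tau/\delta$. An added coordinate has $c_j^2\ge\tau$. Any other has $I_j(J,\delta)\le32\tau/\delta$. This is (6).

A batch of $4BQ$ pairs yields $Q$ kept pairs except with probability $e^{-cQ}$. Summing over rounds and scales proves (b).

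**Step 4: A round from sunflowers.** In a sunflower,
$$z_v=\sqrt{1-\delta}\,\xi+\sqrt\delta\,w_v ,$$
where $\xi=X^\top e_0$ and the $w_v=X^\top e_v$ are observed independent standard Gaussians.

Draw $\zeta\sim\mathcal N(0,I_J)$. By rejection sampling, keep nodes so that their vectors $w_v^J$ are i.i.d. $\mathcal N(\sqrt{1-\kappa}\,\zeta,\kappa I)$. The density ratio is at most $\kappa^{-|J|/2}e^{\|\zeta\|_2^2/2}$. This is at most $B$ except with probability $\epsilon^{10}/C$. So the stated sunflower size supplies the kept nodes needed below.

Given $(\xi,\zeta)$, the kept nodes are i.i.d. For $j\notin J$, integration by parts gives
$$\beta_j:=\mathbb E[Y_vw_v^j\mid\xi,\zeta]=\sqrt\delta\;\mathbb E[\partial_jg(z_v)\mid\xi,\zeta],\qquad|\beta_j|\le c_j .$$
The conditional second moment of $Y_vw_v^j$ is at most 2. Two conditionally independent draws of $z_v$ have correlation $1-\delta\kappa$ on $J$ and $1-\delta$ elsewhere. By (4),
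$$\mathbb E\beta_j^2\ge\delta\,I_j(J,\delta)/8.\tag{7}$$

For each of the $O(R)$ thresholds $\theta=2^i\sqrt\tau\le1$ with $i\ge0$, use $\lceil CR\theta^2/\tau\rceil$ fresh sunflowers. In each one, label $\tilde O(\theta^{-2}\log d)$ kept nodes and estimate every $\beta_j$ within $\theta$. Add $j$ to $J'$ if some estimate exceeds $2\theta$ in absolute value. An added coordinate has $c_j\ge\sqrt\tau$.

Suppose that $\Pr(|\beta_j|>3\theta)>\tau/\theta^2$ for some $\theta$. Then $j\in J^*$, and $j$ is added except with probability $e^{-CR}$. A union bound over $J^*$, rounds and scales covers these events. Every other $j$ satisfies
$$\mathbb E\beta_j^2\le9\tau+\sum_\theta36\theta^2\cdot\frac{\tau}{\theta^2}\le CR\tau .$$
With (7), this is (6). Each threshold costs $\tilde O(\tau^{-1}\log d)$ labels, which proves (c). ∎

## C Lower Bounds (Proof of Theorem 2)

**Step 1: The targets.** Let $k$ and $s$ be fixed integers, and let $\omega\ge1$. Put $\psi(t)=\sin(\omega t)e^{-t^2/2}$. This function is odd and bounded by 1. For a standard normal $Z$,
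$$\mathbb E\psi(Z)^2=\frac{1-e^{-2\omega^2/3}}{2\sqrt3}\ge\frac18 .$$
Put $\nu=(\mathbb E\psi(Z)^2)^k$. Form $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates, and let $A_i$ be a uniform $k$-subset of group $i$. Define
$$\Psi_i(z)=\prod_{j\in A_i}\psi(z^j),\qquad g=a\sum_{i=1}^s\Psi_i,\qquad a=\frac1{C_k\omega^2s}.$$

For a large enough $C_k\ge2^{k+3}$, we have $|g|\le\frac14$, and $g$ is a uniform limit of members of $\mathcal G$. To see this, note that $\int|\psi''(t)|(1+|t|)\,dt\le C\omega^2$. So $\psi$ is a uniform limit on $\mathbb R$ of piecewise linear interpolants $\sum_qa_q(t-t_q)_+$ with $\sum_q|a_q|(1+|t_q|)\le C\omega^2$. Next,
$$t_1\cdots t_k=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,\langle\sigma,t\rangle^k ,$$
and $x^k$ has piecewise linear approximants of bounded weight on $[-k-1,k+1]$. Composing gives three-layer approximants of $g$ with total path weight at most 1, biases included. Rescaling layer by layer puts them in $\mathcal G$, and extra layers can copy their inputs.

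Couple the binary labels of $g$ with those of a close approximant. It follows that the learner achieves $\|\hat f-g\|_V^2\le2\epsilon$ with probability at least $0.65$.

**Step 2: The learner finds a random term.** Suppose that
$$\epsilon\le sa^2\nu/200.\tag{8}$$
Each Gram entry $\langle\Psi_i,\Psi_{i'}\rangle_V$ has mean $\nu\mathbf 1\{i=i'\}$ and variance at most $\chi/N\to0$. So, with probability $1-o(1)$, the Gram matrix has norm at most $1.1\nu$, and $\langle g,\Psi_i\rangle_V\ge0.9a\nu$ for all $i$. When the learner also succeeds,
$$\sum_i\langle\hat f-g,\Psi_i\rangle_V^2\le2.2\,\nu\epsilon\le0.011\,s(a\nu)^2 .$$
At most $0.044s$ of these terms reach $(a\nu/2)^2$. Hence, for a uniform index $i$ and large $d$,
$$\Pr\big(\langle\hat f,\Psi_i\rangle_V\ge0.4\,a\nu\big)\ge0.6.\tag{9}$$

**Step 3: A verifiable experiment.** Fix $\beta\in(0,\frac12]$, and let $M=\lceil250(\beta a\nu)^{-2}\log d\rceil$. In the *ideal experiment*, draw $M$ uniform test nodes $v_1,\dots,v_M$, hidden from the learner, and run the learner on true labels. Abort as soon as a test node overlaps another test node or a requested node. This has probability at most $(n+M)M\chi/N$, which is $o(1)$ for $n\le N^{0.9}$.

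Otherwise, draw independent test signs $\ell_t$ with means $\beta\Psi_i(z_{v_t})$. *Accept* if
$$\frac1M\sum_t\ell_t\hat f(v_t)\ge0.2\,\beta a\nu .$$
By (9) and Hoeffding's inequality, the experiment accepts with probability at least $\frac12$.

A *simulator* imitates this experiment using an oracle on the coordinates of group $i$. The oracle's secret plays the role of $A_i$, and the simulator draws the other sets itself. We need two properties.

- **(S1)** Under the null oracle, the test signs are fair and independent of the test nodes and of $\hat f$.
- **(S2)** Under a parity oracle with a uniform secret, $\mathrm{KL}(\text{ideal}\,\|\,\text{simulated})\le\log d$. This refers to the joint law of the sets, $i$, $X$, the test nodes, the learner's view and the test signs.

By (S1) and Hoeffding's inequality, a null run accepts with probability at most $d^{-5}$. By (S2) and (2), a parity run accepts with probability at least $d^{-2}/4$. Run the simulator $d^3$ times, each time with fresh samples and a fresh random permutation of the oracle's coordinates. Answer "parity" if any run accepts. This distinguishes the two oracles.

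The simulators below run in polynomial time, with an exponent that depends only on $C$. Choose $k$ from (SPN) for the resulting total exponent. Then (S1) and (S2) cannot both hold. We show that they do hold whenever $n$ is below the claimed bound.

**Step 4: Planting.** Take a set of mutually orthogonal nodes, and one oracle sample $(b_v,\ell_v)$ for each. For $j$ in group $i$, draw $z_v^j$ from the density
$$\varphi(t)\big(1+b_v^j\psi(t)\big),$$
where $\varphi$ is the standard normal density. Then draw $X$ from its Gaussian conditional law given these values.

Since $b_v$ is uniform, $X$ has exactly the correct law and is independent of the planted set. Also $\mathbb E[b_v^j\mid z_v^j]=\psi(z_v^j)$. So, given $X$, the signs $\ell_v$ of a parity oracle are independent, with means $\frac12\Psi_i(z_v)$.

In Steps 5 and 6 we take $\omega=1$ and $\beta=\frac12$. We plant at the test nodes and use their signs only as test signs. Thus (S1) holds, and the test signs contribute no divergence.

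**Step 5: Part (a).** Take $s=1$, so that (8) holds for $\epsilon\le c$. Draw the labeled set first. Plant also at every labeled node that overlaps no other labeled node. Give such a node a label with conditional mean $2a\ell_v$. Given $X$, this label has exactly the correct law. Give the remaining labeled nodes fair signs, at a divergence of at most $2a^2\le1$ each.

For random labels, the expected number of remaining nodes is at most $n^2\chi/N$. So (S2) holds when $n\le\sqrt{N\log d/\chi}$. For mutually orthogonal labels, the divergence is zero.

**Step 6: Part (b).** Take the largest $s$ that satisfies (8). Then $a\le C'_k\epsilon$, so $\chi^3a$ is small when $\epsilon\le c/\chi^3$.

Mark each node independently with probability $1/(2\chi)$. Let $T$ contain the marked nodes that overlap no other marked node. Then $p_v:=\Pr(v\in T)\ge1/(4\chi)$. Plant also at the nodes of $T$ that overlap no test node.

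The simulator knows $\bar g=g-a\Psi_i$. It answers a query $v$ with a sign of mean
$$\bar g(z_v)+\mathbf 1\{v\in T\}\,\frac{2a\ell_v}{p_v}.$$
Condition on $X$, the sets, $i$ and the test nodes. Given also the marks, the answers are independent, with means
$$\bar g(z_v)+\mathbf 1\{v\in T\}\,\frac{a\Psi_i(z_v)}{p_v}.$$
So after any adaptive history, the posterior of the marks is proportional to their product prior times
$$\prod_{u\text{ queried}}\big(1+\mathbf 1\{u\in T\}\,t_u\big),\qquad|t_u|\le6\chi a .$$

Let $v$ be the next query. Fix the marks of all nodes that do not overlap $v$. The remaining marks, at most $\chi$ of them, determine whether $v\in T$. They affect at most $\chi^2$ factors of the product. Therefore
$$\Pr(v\in T\mid\text{history})=p_v\big(1+O(\chi^3a)\big).$$
The answer thus has conditional mean $g(z_v)+O(\chi^3a^2)$. By the chain rule, the total divergence is $O(n\chi^6a^4)$. This gives (S2) when $n\le c\,\chi^{-6}\epsilon^{-4}\log d$.

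**Step 7: Part (c).** Take $s=1$, $\beta=2^{-k-1}$ and $\omega^2=c_k/\sqrt\epsilon$, with $c_k$ small enough for (8). We now plant at every node.

Since $SS^\top\succeq\lambda I$, each column of $SX$ has the law of $x+\sqrt\lambda\,w$, where $x\sim\mathcal N(0,SS^\top-\lambda I)$ and $w\sim\mathcal N(0,I)$ are independent. Let $\bar\psi(t)=\mathbb E\,\psi(t+\sqrt\lambda Z)$. From $\psi(t)=\operatorname{Im}\mathbb E\,e^{\mathrm i(\omega+Z)t}$ and $\lambda\le1$, we get
$$|\bar\psi|\le\mathbb E\,e^{-\lambda(\omega+Z)^2/2}\le\gamma:=e^{-\lambda\omega^2/4}.$$

Draw the $x_v^j$, and take one oracle sample per node. Draw $w_v^j$ from the density
$$\varphi(t)\Big(1+\tfrac12b_v^j\big[\psi(x_v^j+\sqrt\lambda\,t)-\bar\psi(x_v^j)\big]\Big).$$
Set $z=x+\sqrt\lambda\,w$, and draw $X$ given $SX=z$. The pair $(x,X)$ has exactly the correct law. Given it, the signs $\ell_v$ are independent, with means
$$\beta\prod_{j\in A_1}\big(\psi(z_v^j)-\bar\psi(x_v^j)\big)=\beta\,\Psi_1(z_v)+O_k(\gamma).$$

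Answer a query $v$ with a sign of mean $a\ell_v/\beta$, and use the $\ell_{v_t}$ as test signs. Then (S1) holds. Include $x$ among the variables of both experiments. By the chain rule, the divergence is
$$O_k\big((n+M)\gamma^2\big),\qquad\text{where }M=O_k(\omega^4\log d).$$
For small $\epsilon$, this is at most $\log d$ whenever $n\le e^{\lambda\omega^2/4}\log d$. ∎

## D Proofs of Proposition 1 and Corollary 1

**Proposition 1, upper bound.** Take $m=C\epsilon^{-2}\log d$ random nodes. They are mutually orthogonal with probability $1-o(1)$. Run least squares over all of $\mathcal G$.

For binary labels, $K_v\le4$. The left side of (5) with $F^*=[d]$ is then at most $C\sqrt{(m+\log d)\log d}\,/m$. The corresponding bound in Step 3 of Lemma 2 is $o(1)$, since $\chi\le\sqrt N$ and $N\ge d$. Markov's inequality completes the proof.

**Proposition 1, lower bound.** Use Steps 1 and 2 of Appendix C, which need only $\chi/N\to0$. Take $k=1$, $\omega=1$ and the largest $s$ that satisfies (8), so that $a\le C\epsilon$.

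Now generate the labels from $g-a\Psi_i$ instead of $g$. The divergence is at most $2na^2$ under any adaptive selection. By (2), the event in (9) still has probability at least $\frac14e^{-4na^2}$.

Under the new law, the single coordinate in $A_i$ is independent of $(X,\hat f)$ given $i$. Let $\Gamma$ be the Gram matrix on $V$ of the $d$ functions $\psi(z^j)$. At most $\|\Gamma\|_2/(0.4a\nu)^2$ coordinates satisfy the inequality in (9). Bounding the off-diagonal part by its Frobenius norm gives
$$\mathbb E\|\Gamma\|_2\le1+d\sqrt{\chi/N}\le2d^{3/4}.$$
The event therefore has probability $O_\epsilon(d^{-1/4})$. Hence $n\ge c\,a^{-2}\log d$ for large $d$. ∎

**Corollary 1.** In both parts $\chi\le\Delta^2+1$.

(i) By connectivity, every node $u$ has a neighbor $v$ with $\mathcal N[v]\not\subseteq\mathcal N[u]$. Their overlap lies in $[\rho_0,1-\rho_0]$, where $\rho_0=1/(2\Delta+2)$. Call any pair with overlap in this interval *good*. Greedy selection gives at least $N/(2\chi^2)$ mutually orthogonal good pairs. Theorem 1(a) and Proposition 1 then settle the case of chosen labels.

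For random labels, the lower bound is Theorem 2(a). For the upper bound, a uniform $n$-subset can simulate $n$ i.i.d. uniform draws. Two draws form a good pair with probability $p\in[1/N,\chi/N]$. The number of good pairs has mean $\mu=\binom n2p$ and variance at most $\mu(1+2n\chi/N)$. The expected number of them that overlap a third draw is at most $2\mu n\chi/N$.

Take $n=C_\epsilon\sqrt{N\log d}$, so that $n\chi/N\to0$. With probability at least $0.95$, there remain $\mu/2$ mutually orthogonal good pairs. For large $C_\epsilon$, this is enough for Theorem 1(a).

(ii) Before normalization, the filter is symmetric with smallest eigenvalue at least 1. Its squared row norms are at most $2(\Delta+1)^2$. Hence $SS^\top\succeq\lambda I$ with $\lambda=1/(2(\Delta+1)^2)$. Adjacent nodes have overlap between $1/(\Delta+1)$ and $1-\lambda$. Apply Theorems 1(a) and 2(c). ∎
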